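\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NL}{\mathsf{NL}}
\newcommand{\mNL}{\mathsf{mNL}}
\newcommand{\mNLp}{\mathsf{mNL/poly}}
\newcommand{\Core}{(\mathsf{WARD}\cap\mathsf{PWL},\mathsf{CQ})}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\nm}{\mathsf{names}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\snk}{\mathsf{snk}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\Cnt}{\mathrm{Cnt}}
\newcommand{\Goal}{\mathrm{Goal}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}

\title{Piece-wise Linear Recursion with Counters Is Complete\\
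for Homomorphism-Closed Monotone NL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berger, Gottlob, Pieris and Sallinger isolated a space-efficient core of the
Vadalog language, namely the warded sets of tuple-generating dependencies (TGDs)
with piece-wise linear recursion, and showed that its data complexity is $\NL$.
How much space-efficient reasoning does this core miss? We answer this question
for monotone algorithms, which may use the order and the encoding of the
constants freely, but cannot rely on the absence of a fact. Compared with them,
the core lacks only counters. We prove that a homomorphism-closed query is in
monotone $\NL$ if and only if a single piece-wise linear Datalog program computes
it from the database together with a successor chain on fresh constants, of any
length that is at least the size of the active domain. The database itself stays
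unordered. The theorem covers every ontological query based on TGDs, warded or
not, and neither the counters nor monotonicity can be dropped from it. For
homomorphism-closed queries definable in guarded second-order logic we eliminate
the counters as well, so the core expresses exactly those among them that are in
monotone $\NL$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A knowledge graph combines a large database with rules that derive further facts
from it. When the data is large, the memory needed for reasoning becomes a
limiting resource. Rule languages therefore restrict recursion, and each such
restriction raises two questions. The first is whether every program that obeys
it can be evaluated in little space. The second is whether every query that can
be evaluated in little space has a program that obeys it. This paper is about the
second question.

\subsection{Vadalog and Its Core}

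The Vadalog system~\cite{BSG18} answers conjunctive queries under warded sets of
tuple-generating dependencies (TGDs), a task that is $\mathsf{PTime}$-complete in
data complexity. Berger, Gottlob, Pieris and Sallinger~\cite{BGPS19} proposed to
require \emph{piece-wise linear} recursion in addition: a rule may have only one
body atom that is mutually recursive with its head. They proved that the data
complexity then drops to nondeterministic logarithmic space ($\NL$). They also
proved that the resulting query language, which they call the space-efficient
core of Vadalog, is as expressive as piece-wise linear Datalog.

Two properties of their setting matter here. The queries are \emph{closed under
homomorphisms}, as are all queries given by constant-free TGDs and conjunctive
queries. The evaluation algorithm is \emph{monotone}: it accepts because certain
facts are present, never because a fact is absent. Monotone $\NL$, written
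$\mNL$, is the class of problems that have an $\NL$ algorithm of this
kind~\cite{GS92}.

\subsection{Research Challenges}

The results of~\cite{BGPS19} show that piece-wise linearity is sufficient for
space-efficiency. We ask for a converse:

\medskip
\noindent\emph{If an ontological query has a monotone $\NL$ algorithm, can it be
written with piece-wise linear recursion? If not, what has to be added to the
core?}
\medskip

On ordered databases the connection between linear recursion and $\NL$ is
classical~\cite{Gra92,Imm99}. A knowledge graph, however, comes with no order. An
algorithm can compare identifiers, hash them, and use them as addresses, and a
rule can do none of this. For general queries the gap is not closed even by adding
counting to fixed-point logic~\cite{CFI92}.

Closure under homomorphisms is known to help in some cases. It allows one to
remove inequalities and negated input atoms from Datalog programs~\cite{FV03},
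and it collapses $\mathsf{AC}^0$ to unions of conjunctive queries~\cite{Ros17}.
Once recursion is present, however, it does not allow one simply to remove the
order~\cite{ACY95,RT16}. For logarithmic space, the closest results that we know
of concern special families of queries. Dalmau~\cite{Dal05} characterized the
constraint satisfaction problems whose complement is definable in linear Datalog
by obstructions of bounded pathwidth. Egri~\cite{Egr13} showed that, for a finite
template, such a definition exists whenever there are polynomial-size monotone
nondeterministic branching programs that are \emph{read-once}. Lutz and
Sabellek~\cite{LS19} showed that a query based on the description logic
$\mathcal{EL}$ is either rewritable into linear Datalog or $\mathsf{PTime}$-hard.
None of these results covers the warded queries, which include all of Datalog.

This leaves the following questions.
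\begin{enumerate}
\item Is there an order-free extension of the core that stays in $\NL$ and
expresses every homomorphism-closed query in $\mNL$?
\item Is an extension needed at all, and is the restriction to monotone
algorithms needed?
\item For which queries is the core complete as it stands?
\end{enumerate}

\subsection{Summary of Contributions}

Our answers use no complexity-theoretic assumptions.
\begin{enumerate}
\item It suffices to add counters. A homomorphism-closed query is in $\mNL$ if and
only if one piece-wise linear Datalog program computes it on $D\cup C_n$, for all
databases $D$ and all $n\geq 1$ with $n\geq|\dom(D)|$
(Theorem~\ref{thm:main}). Here $C_n$ is a successor chain of length $n$ that
shares no constant with $D$. Thus, for these queries, whatever a monotone $\NL$
algorithm gains from the identifiers can be gained from an upper bound on their
number. This is our main result.

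\item Both ingredients are needed (Section~\ref{sec:justified}). Some warded query
in $\mNL$ cannot be expressed in the core without counters, and some TGD-based
query in $\NL$ cannot be expressed even with them. These two facts follow from
known lower bounds.

\item If a homomorphism-closed query is definable in guarded second-order logic,
then it is in $\mNL$ if and only if it is expressible in the core without counters
(Theorem~\ref{thm:gso}). This holds even for non-uniform algorithms. It applies,
for example, to all queries based on frontier-guarded TGDs and to nested
monadically defined queries.
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} defines
monotone space and counters. Section~\ref{sec:main} proves the main theorem, and
Section~\ref{sec:justified} justifies its two ingredients.
Section~\ref{sec:gso} eliminates the counters for guarded second-order queries.
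Section~\ref{sec:future} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Databases and Queries.}
We write $[n]$ for $\{1,\dots,n\}$. Fix a finite schema $\bS$ whose predicates
have positive arity. A \emph{database} $D$ is a finite set of facts, and $\dom(D)$
is the set of constants in it. A \emph{homomorphism} from $D$ to $D'$ is a map
$\dom(D)\to\dom(D')$ that sends facts to facts. It need not fix constants. We
write $D\to D'$ if there is one.

A Boolean \emph{query} $Q$ is identified with the class of databases over $\bS$ on
which it is true. It is \emph{homomorphism-closed} if $D\in Q$ and $D\to D'$ imply
$D'\in Q$. We exclude the query that is always true, so $\emptyset\notin Q$ for
all homomorphism-closed queries below.

\paragraph{Rule Languages.}
A TGD is a constant-free sentence
$\forall\bar x\forall\bar y\,(\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z))$
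whose body $\phi$ and head $\psi$ are conjunctions of atoms. A finite set $\Sigma$
of TGDs and a constant-free Boolean conjunctive query (CQ) $q$ define the query
$\{D\mid D\cup\Sigma\models q\}$, which is homomorphism-closed. Predicates that
occur in heads are \emph{intensional}, and input databases use only the other,
\emph{extensional}, predicates. A \emph{Datalog} program is a set of TGDs with
single-atom heads and no existential variables. It is \emph{linear} if each body
has at most one intensional atom.

Draw an edge from $P$ to $R$ if some rule has $P$ in its body and $R$ in its head.
Two predicates are \emph{mutually recursive} if each is reachable from the other.
A set of TGDs is \emph{piece-wise linear} if each rule has at most one body atom
whose predicate is mutually recursive with a head predicate. The core, $\Core$,
consists of the queries defined by warded, piece-wise linear sets of TGDs. We do
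not need the definition of wardedness. We use only that Datalog programs are
warded, together with the following result.

\begin{proposition}[\cite{BGPS19,AGT03}]\label{prop:linear}
The language $\Core$, piece-wise linear Datalog, and linear Datalog express the
same queries.
\end{proposition}

\paragraph{Output Variables.}
We treat a query with $\ell$ output variables as the Boolean query that asks
whether some tuple of a new $\ell$-ary input relation $\mathrm{Ans}$ is an answer.
A piece-wise linear Datalog program for this Boolean query gives one for the
original query. Let $\mathrm{Dom}$ be defined as the active domain by
non-recursive rules. Add $\ell$ parameters $\bar x$, ranging over $\mathrm{Dom}$,
to $\mathrm{Ans}$ and to the intensional predicates of the program, and derive
$\mathrm{Ans}(\bar x,\bar x)$ for all such $\bar x$. Hence we consider only
Boolean queries.

\section{Monotone Space and Counters}\label{sec:model}

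\paragraph{The Algorithms.}
Consider a nondeterministic machine that is given a number $N$ and a database
whose constants lie in $[N]$. It has $O(\log N)$ bits of memory and may compute
with the constants in any way. It accesses the database by naming a fact, and the
current branch rejects if that fact is absent. The configuration graph of such a
machine is a network in the following sense.

\begin{definition}[Monotone Network]
A \emph{network over $[N]$} is a directed graph with two distinguished nodes
$\src$ and $\snk$, in which each edge is unlabeled or labeled by a fact over $[N]$.
Parallel edges are allowed. A database $D$ with $\dom(D)\subseteq[N]$
\emph{enables} a walk if it contains all the labels on it. The network
\emph{accepts} $D$ if $D$ enables a walk from $\src$ to $\snk$.

A query $Q$ is in $\mNLp$ if there are networks $G_N$ of polynomial size such that
$G_N$ accepts exactly the databases $D\in Q$ with $\dom(D)\subseteq[N]$. It is in
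$\mNL$ if, moreover, $G_N$ can be constructed from $N$ in space $O(\log N)$.
\end{definition}

These networks are also called monotone nondeterministic branching programs. There
is no bound on how often a walk may read a fact.

\paragraph{The Language.}
Reserve constants $\mathtt{0},\mathtt{1},\mathtt{2},\dots$, called \emph{numbers},
that occur in no input database. For $n\geq1$, let
\[
C_n=\{\mathrm{Min}(\mathtt 0),\ \mathrm{Succ}(\mathtt 0,\mathtt 1),\ \dots,\
\mathrm{Succ}(\mathtt{n-1},\mathtt n),\ \mathrm{Max}(\mathtt n)\},
\]
where the three predicates are not in $\bS$.

\begin{definition}[Counters]\label{def:counters}
A query $Q$ is \emph{definable with counters} in a query language if the language
has a query $Q'$ such that, for all $D$ over $\bS$ and all
$n\geq\max\{1,|\dom(D)|\}$,
\[
D\in Q\iff D\cup C_n\in Q'.
\]
It is \emph{definable with counters and advice} if the same holds after each $C_n$
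is extended by arbitrary relations on $\{\mathtt 0,\dots,\mathtt n\}$, over a fixed
finite schema disjoint from $\bS$.
\end{definition}

No input fact relates a number to a constant of $D$. A program with counters
therefore has no order on $\dom(D)$ and cannot even test that two of its elements
are different.

On the numbers, in contrast, it can perform any logspace computation. If a
relation of fixed arity on $\{\mathtt 0,\dots,\mathtt n\}$ is decidable in space
$O(\log n)$, given $n$, then a piece-wise linear Datalog program defines it on
$C_n$ for all $n$. This is the standard simulation that stores a machine
configuration in a tuple of numbers~\cite{Gra92,Imm99}.

\section{Replacing Order by Counters}\label{sec:main}

This section proves our main result.

\begin{theorem}\label{thm:main}
For a homomorphism-closed query $Q$, the following are equivalent:
\begin{enumerate}
\item $Q\in\mNL$.
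\item $Q$ is definable with counters in piece-wise linear Datalog.
\item $Q$ is definable with counters in $\Core$.
\end{enumerate}
The same equivalences hold for $\mNLp$ and definability with counters and advice.
\end{theorem}

Statement (2) implies (3) because Datalog programs are warded. To get from (3) to
(1), use Proposition~\ref{prop:linear} to obtain a linear Datalog program with a
nullary goal predicate. Ground it over $[N]$ and $C_N$, and discard the ground
rules that require a fact about the counters that does not hold. Take the
intensional ground atoms as nodes and the goal as $\snk$. Turn each ground rule
into a path, labeled by its $\bS$-facts, from its intensional body atom to its
head. If there is no such body atom, the path starts at $\src$. Rules with a
number inside an $\bS$-fact never apply and are omitted. The construction takes
logarithmic space, and it also works non-uniformly with advice.

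The work lies in showing that (1) implies (2). A network refers to the constants
through \emph{names} from $[N]$, and it may return to the same name many times. A
program without order must guess which constant each name denotes, and it can
remember only a bounded number of these guesses. After forgetting one, it may guess
differently and accept by mistake.

Forgetting is harmless if the computation so far could also have been carried out
with many other, pairwise disjoint, sets of names. This is the sunflower argument
from the method of approximations~\cite{Raz85,AB87}. We apply it to random copies
and random pull-backs of a database, as is done in lifting
theorems~\cite{RM99,LMMPZ22}. But a rule that checks many alternatives at every
step is recursive in all of them, so it is far from piece-wise linear.

We avoid such rules as follows. As in Nepomnja\v{s}\v{c}i\u{\i}'s
theorem~\cite{Nep70}, we cut a walk into $m$ blocks, cut each block again, and reach
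single edges after a constant number of levels. Within one level we color the
names by a hash function, in the spirit of color-coding~\cite{AYZ95}, and we allow
a name to be forgotten only at the step given by its color. Each name is then
forgotten at most once, so the guesses are consistent. Finally, we demand success
for at least half of the colorings. The point of the proof is that this one count,
taken at the end of a level, can replace all the sunflower tests inside the level.

\subsection{Certificates}\label{sec:cert}

Let $Q$ be homomorphism-closed and computed by networks $G_N$ with at most $N^c$
nodes for $N\geq2$, where $c\geq1$ is an integer. We may assume that $\snk$ has an
unlabeled loop.

\paragraph{Parameters.}
Let $k$ be the maximum of $4c+3$ and the arities in $\bS$, and put
\[
\beta=12k+4,\qquad h=c\beta,\qquad d=2k+h,\qquad s=4(h+4k\beta+2),\qquad t=2ks .
\]
These are constants, and $t\geq d$. Given $n\geq1$, let $m$ be the least power of
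two with $m\geq(n+1)^e$, where $e$ is a further constant, and put
\[
N=m^\beta,\qquad r=\lfloor m/(dn)\rfloor,\qquad r'=m^{6k+1}+k .
\]
Thus $N^c=m^h$. We choose $e$ so large that, for all $n\geq1$,
\begin{equation}\label{eq:large}
m>\max\{2^{k+3},\,4s^2,\,8kn\}
\qquad\text{and}\qquad
r/n^d>(2c+2d)\ln N .
\end{equation}
This is possible. If $e\geq2(d+1)$, then $n^{d+1}\leq\sqrt m$, and hence
$r/n^d\geq\sqrt m/d-1$. Moreover, $\ln N=\beta\ln m$ and $m\geq2^e$.

From now on we work with the single network $G_N$. The elements of $[N]$ are called
\emph{names}.

\paragraph{Colorings.}
Identify $[N]$ with the field of $N$ elements, written as bit strings. A polynomial
of degree less than $t$, with its values truncated to $3\log_2m$ bits, gives a
\emph{coloring} $\chi\colon[N]\to[m^3]$. Let $\cH$ be the list of these $N^t$
colorings, one for each polynomial. For a uniformly random $\chi\in\cH$, the colors
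of any $t$ distinct names are independent and uniform.

\paragraph{Bindings.}
Fix a database $D$ with $|\dom(D)|\leq n$. A \emph{binding} $\tau$ is a partial
function from $[N]$ to $\dom(D)$, viewed as a set of pairs. It need not be
injective. Its domain is denoted $\nm(\tau)$, and its size is $|\tau|$. Bindings
are \emph{compatible} if their union is a binding. There are at most
$(Nn+1)^j\leq N^{2j}$ bindings of size at most $j$.

We now define sets $\Cert_0,\dots,\Cert_h$ of triples $(u,v,\tau)$, where $u$ and
$v$ are nodes and $|\tau|\leq k$. Informally, a triple in $\Cert_i$ says that $v$
can be reached from $u$ in $m^i$ steps, and that only the names in $\tau$ are
essential for this.

\begin{definition}[Certificates]\label{def:cert}
Let $|\tau|\leq k$. We put $(u,v,\tau)\in\Cert_0$ if there is an edge from $u$ to
$v$ that is unlabeled, or that has a label $R(\bar x)$ such that $\tau$ is defined
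on $\bar x$ and $R(\tau(\bar x))\in D$.

For $0\leq i<h$ and $\chi\in\cH$, a \emph{$\chi$-run of level $i$ for $(u,v,\tau)$}
consists of nodes $u=v_0,v_1,\dots,v_m=v$, bindings $\tau_1,\dots,\tau_m$, and
bindings $\emptyset=\sigma_0,\sigma_1,\dots,\sigma_m=\tau$ of size at most $2k$,
such that, for each $j\in[m]$:
\begin{enumerate}
\item[(a)] $(v_{j-1},v_j,\tau_j)\in\Cert_i$;
\item[(b)] $\sigma_{j-1}$, $\tau_j$, $\sigma_j$ and $\tau$ are compatible;
\item[(c)] every name in $\nm(\sigma_{j-1}\cup\tau_j)\setminus\nm(\sigma_j)$ has
color $j$.
\end{enumerate}
We put $(u,v,\tau)\in\Cert_{i+1}$ if such a run exists for at least half of the
colorings $\chi\in\cH$.
\end{definition}

The binding $\sigma_j$ is the memory of the run after $j$ steps, and (c) says when
a name may be forgotten. Certificates characterize the query:

\begin{theorem}\label{thm:cert}
If $|\dom(D)|\leq n$, then $D\in Q$ if and only if
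$(\src,\snk,\emptyset)\in\Cert_h$.
\end{theorem}

If $D$ is empty, an induction on $i$ shows that every triple in $\Cert_i$ comes from
an unlabeled walk. Since $\emptyset\notin Q$, both sides are then false. We assume
from now on that $D$ is non-empty. The proof occupies the next two subsections and
uses the two lemmas below.

\begin{lemma}\label{lem:consistent}
For every $\chi$-run for $(u,v,\tau)$, the union
$\rho=\tau\cup\tau_1\cup\dots\cup\tau_m$ is a binding, and every name in
$\nm(\rho)\setminus\nm(\tau)$ has its color in $[m]$.
\end{lemma}

\begin{proof}
By (b), each $\tau_j$ is compatible with $\tau$. Let
$x\in\nm(\tau_j)\setminus\nm(\tau)$. As $\sigma_m=\tau$, there is a least $p\geq j$
with $x\notin\nm(\sigma_p)$. Then $x$ occurs in $\sigma_j,\dots,\sigma_{p-1}$, and
by (b) it has the value $\tau_j(x)$ in each of them. Whether $p=j$ or $p>j$, the
binding $\sigma_{p-1}\cup\tau_p$ therefore maps $x$ to $\tau_j(x)$. By (c),
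$p=\chi(x)$. So $\chi(x)\in[m]$, and $\tau_j(x)$ is the value of $x$ under
$\sigma_{\chi(x)-1}\cup\tau_{\chi(x)}$, which does not depend on $j$.
\end{proof}

\paragraph{Sunflowers.}
A \emph{$p$-sunflower} with \emph{kernel} $\sigma$ consists of $p$ bindings
$\rho_1,\dots,\rho_p\supsetneq\sigma$ whose \emph{petals}
$\nm(\rho_i)\setminus\nm(\sigma)$ are pairwise disjoint. A family of bindings is
\emph{$p$-closed} if it contains the kernel of every $p$-sunflower formed by its
members. A member is \emph{minimal} if it contains no other member. The next lemma
is the counting argument of Erd\H{o}s and Rado~\cite{ER60}, stated for bindings.

\begin{lemma}\label{lem:few}
Let $\cF$ be a $p$-closed family of bindings of size at most $\ell$. For every
binding $\sigma$ and every $j\geq0$, at most $(p\ell n)^j$ minimal members of $\cF$
extend $\sigma$ by exactly $j$ names.
\end{lemma}

\begin{proof}
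We use induction on $j$, for all $\sigma$ at once. The case $j=0$ is clear. Let
$j\geq1$, and suppose that such minimal members exist. Then $\sigma\notin\cF$.
Choose a maximal collection of them with pairwise disjoint petals. It has fewer than
$p$ elements, since $\cF$ is $p$-closed, so the union $Y$ of its petals has at most
$p\ell$ names. By maximality, each member that we are counting has a name in $Y$.
It therefore extends one of at most $p\ell n$ bindings $\sigma\cup\{x\mapsto a\}$,
with $x\in Y$ and $a\in\dom(D)$, by exactly $j-1$ names. Apply the induction
hypothesis to these bindings.
\end{proof}

\subsection{Soundness of Certificates}

Let $\cS_{u,v}$, for nodes $u$ and $v$, be the least families of bindings of size at
most $d$ such that:
\begin{enumerate}
\item[(S1)] if $(u,v,\tau)\in\Cert_0$, then $\tau\in\cS_{u,v}$;
\item[(S2)] if $\sigma\in\cS_{u,v}$ and $\sigma'\in\cS_{v,w}$ are compatible and
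$|\sigma\cup\sigma'|\leq d$, then $\sigma\cup\sigma'\in\cS_{u,w}$;
\item[(S3)] each $\cS_{u,v}$ is $r$-closed.
\end{enumerate}
These families are used only in the analysis. The ``if'' direction of
Theorem~\ref{thm:cert} follows by combining the next two lemmas.

\begin{lemma}\label{lem:pullback}
If $\emptyset\in\cS_{\src,\snk}$, then $D\in Q$.
\end{lemma}

\begin{proof}
Generate the families by adding one member at a time. Whenever a member is added by
(S3), record an $r$-sunflower of earlier members that has it as its kernel. At most
$N^{2c+2d}$ sunflowers are recorded.

Choose a total function $y\colon[N]\to\dom(D)$ uniformly at random. For a sunflower
$\rho_1,\dots,\rho_r$ with kernel $\sigma$, the events
$\rho_i\setminus\sigma\subseteq y$ are independent, and each has probability at
least $n^{-d}$. The probability that none occurs is at most $\exp(-r/n^d)$, which is
less than $N^{-2c-2d}$ by~\eqref{eq:large}. So we can fix $y$ such that one of these
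events occurs for every recorded sunflower.

Let $D_y=\{R(\bar x)\mid \bar x\text{ is a tuple of names and }R(y(\bar x))\in D\}$.
We claim that if $\sigma\in\cS_{u,v}$ and $\sigma\subseteq y$, then $D_y$ enables a
walk from $u$ to $v$. We use induction on the order of generation. For (S1) the walk
is a single edge. For (S2) we concatenate two walks. For (S3), the choice of $y$
gives a member $\rho_i$ of the recorded sunflower with
$\rho_i\setminus\sigma\subseteq y$. Then $\rho_i\subseteq y$, and the induction
hypothesis applies to $\rho_i$.

In particular, $G_N$ accepts $D_y$, so $D_y\in Q$. Since $y$ restricts to a
homomorphism from $D_y$ to $D$, we get $D\in Q$.
\end{proof}

\begin{lemma}\label{lem:sound}
If $(u,v,\tau)\in\Cert_i$, then $\tau$ contains a member of $\cS_{u,v}$.
\end{lemma}

\begin{proof}
For $i=0$ this is (S1). Assume the statement for $i$, and let
$(u,v,\tau)\in\Cert_{i+1}$. Call a name \emph{outside} if it is not in $\nm(\tau)$.
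Say that a coloring \emph{admits} a binding if the binding is compatible with $\tau$
and all its outside names have colors in $[m]$. Call a coloring \emph{bad} if it
admits
\begin{enumerate}
\item[(i)] a minimal member of $\cS_{u,w}$, for some node $w$, with more than $h$
outside names, or
\item[(ii)] a minimal member of $\cS_{u,v}$ with at least one outside name.
\end{enumerate}

Fix $w$ and $1\leq j\leq d$. A binding that is compatible with $\tau$ and has $j$
outside names extends one of the at most $2^k$ subsets of $\tau$ by exactly $j$
names. By Lemma~\ref{lem:few}, at most $2^k(rdn)^j\leq2^km^j$ minimal members of
$\cS_{u,w}$ are of this kind. Since $j\leq t$, a random coloring admits each of them
with probability $(m/m^3)^j=m^{-2j}$. There are at most $m^h$ nodes $w$. Hence the
fraction of bad colorings is at most
\[
m^h\,2^k\sum_{j>h}m^{-j}\;+\;2^k\sum_{j\geq1}m^{-j}
\;\leq\;\frac{2^{k+2}}{m}\;<\;\frac12 .
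\]
So there is a coloring $\chi$ that is not bad and for which $(u,v,\tau)$ has a
$\chi$-run of level $i$. Let $\rho$ be the binding of Lemma~\ref{lem:consistent}. By
that lemma, $\chi$ admits every subset of $\rho$.

By the induction hypothesis, each $\tau_j$ contains some
$\tau'_j\in\cS_{v_{j-1},v_j}$. We show by induction on $j\in[m]$ that $\rho$
contains a member of $\cS_{u,v_j}$. For $j=1$, take $\tau'_1$. If $j<m$ and $\rho$
contains a member of $\cS_{u,v_j}$, then it contains a minimal one, $\sigma$. As (i)
fails, $|\sigma|\leq k+h$. Thus $\sigma\cup\tau'_{j+1}$ is a subset of $\rho$ of
size at most $2k+h=d$, and it belongs to $\cS_{u,v_{j+1}}$ by (S2).

Hence $\rho$ contains a minimal member of $\cS_{u,v}$. As (ii) fails, this member
has no outside name, so it is contained in $\tau$.
\end{proof}

\subsection{Completeness of Certificates}

For the converse we use sunflowers with many more petals. For a level $i<h$, nodes
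$u$ and $w$, and $0\leq j\leq m$, we define a family $\cF^i_{u,j,w}$ of bindings of
size at most $2k$.
\begin{itemize}
\item The family $\cF^i_{u,0,w}$ is $\{\emptyset\}$ if $w=u$, and empty otherwise.
\item For $j\geq1$, the family $\cF^i_{u,j,w}$ is the least $r'$-closed family that
contains every binding $\sigma\cup\tau'$ of size at most $2k$ such that
$\sigma\in\cF^i_{u,j-1,w'}$ and $(w',w,\tau')\in\Cert_i$ for some node $w'$. We call
these bindings its \emph{basic} members.
\end{itemize}
All these families are $r'$-closed, and there are at most
$h(m+1)N^{2c}\leq N^{2c+1}$ of them.

We use the following tail bound of Bellare and Rompel~\cite{BR94}. Let $s\geq4$ be
even, let $X$ be a sum of $s$-wise independent random variables with values in
$[0,1]$, and let $\mu$ be its expectation. Then, for all $a>0$,
\begin{equation}\label{eq:tail}
\Pr[\,|X-\mu|\geq a\,]\leq8\left(\frac{s\mu+s^2}{a^2}\right)^{s/2}.
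\end{equation}

\begin{lemma}\label{lem:runs}
If $\tau\in\cF^i_{u,m,v}$ and $|\tau|\leq k$, then $(u,v,\tau)\in\Cert_{i+1}$.
\end{lemma}

\begin{proof}
For each $j\in[m]$, each node $w$, and each non-basic member $\sigma$ of
$\cF^i_{u,j,w}$, fix an $r'$-sunflower in that family with kernel $\sigma$. There
are at most $m\cdot N^c\cdot N^{4k}=m^{1+h+4k\beta}$ such triples $(j,w,\sigma)$.
Call a coloring \emph{good} if, for each triple, the fixed sunflower has a petal
that is disjoint from $\nm(\tau)$ and all of whose names have color $j$.

Consider one triple. At least $r'-k=m^{6k+1}$ petals are disjoint from $\nm(\tau)$.
Let $X$ count those among them that receive only the color $j$. A petal has at most
$2k$ names, so it is counted with probability at least $m^{-6k}$. Hence the
expectation $\mu$ of $X$ is at least $m$. The petals are disjoint, and any $s$ of
them have at most $t$ names in total, so the indicator variables are $s$-wise
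independent. By~\eqref{eq:tail} with $a=\mu$, and since $m>4s^2$,
\[
\Pr[X=0]\leq8(2s/m)^{s/2}\leq8m^{-s/4}=8m^{-(h+4k\beta+2)} .
\]
Thus at most a fraction $8/m<1/2$ of the colorings is not good. It remains to build
a $\chi$-run for each good $\chi$.

We build it backwards from $v_m=v$ and $\sigma_m=\tau$. We maintain that $\sigma_j$
belongs to $\cF^i_{u,j,v_j}$ and is compatible with $\tau$. Suppose that $v_j$ and
$\sigma_j$ have been chosen, with $j\geq1$. Start from $\sigma_j$. As long as the
current member of $\cF^i_{u,j,v_j}$ is not basic, replace it by a member of its
fixed sunflower whose petal avoids $\nm(\tau)$ and has color $j$. The size grows
with each replacement, so we reach a basic member $\sigma'\supseteq\sigma_j$. All
added names have color $j$ and lie outside $\nm(\tau)$. In particular, $\sigma'$ is
compatible with $\tau$.

Write $\sigma'=\sigma_{j-1}\cup\tau_j$, where $\sigma_{j-1}\in\cF^i_{u,j-1,v_{j-1}}$
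and $(v_{j-1},v_j,\tau_j)\in\Cert_i$. Then conditions (a), (b) and (c) hold for $j$,
and $\sigma_{j-1}$ is compatible with $\tau$. At the end we have
$\sigma_0\in\cF^i_{u,0,v_0}$, which forces $v_0=u$ and $\sigma_0=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:complete}
If $D\in Q$, then $(\src,\snk,\emptyset)\in\Cert_h$.
\end{lemma}

\begin{proof}
Choose an injection $\pi\colon\dom(D)\to[N]$ uniformly at random, and let $\eta$ be
the binding $\pi^{-1}$. The families $\cF^i_{u,j,w}$ do not depend on $\pi$. A fixed
binding of size $\ell\leq2k$ is contained in $\eta$ with probability at most
$1/(N(N-1)\cdots(N-\ell+1))\leq(2/N)^\ell$. By Lemma~\ref{lem:few}, each family has
at most $(2kr'n)^\ell$ minimal members of size $\ell$. Furthermore,
\[
4kr'n\leq8kn\,m^{6k+1}\leq m^{6k+2}=\sqrt N .
\]
So, for a given family, $\eta$ contains a minimal member of size $\ell$ with
probability at most $N^{-\ell/2}$. Since $k\geq4c+3$, we have
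\[
N^{2c+1}\sum_{\ell>k}N^{-\ell/2}+\sum_{\ell\geq1}N^{-\ell/2}
\leq\frac2N+\frac2{\sqrt N}<1 .
\]
We can therefore fix $\pi$ such that:
\begin{enumerate}
\item[(i)] in every family, each minimal member contained in $\eta$ has size at most
$k$;
\item[(ii)] $\eta$ contains no non-empty minimal member of $\cF^{h-1}_{\src,m,\snk}$.
\end{enumerate}

We claim that, for $0\leq i\leq h$, if $\pi(D)$ enables a walk of length $m^i$ from
$u$ to $v$, then $(u,v,\tau)\in\Cert_i$ for some $\tau\subseteq\eta$. For $i\geq1$
we claim in addition that $\tau$ can be taken to be a minimal member of
$\cF^{i-1}_{u,m,v}$.

For $i=0$, restrict $\eta$ to the names in the label of the edge, if it has one.
There are at most $k$ of them. Now consider an enabled walk of length $m^{i+1}$, and
cut it into $m$ walks of length $m^i$ at the nodes $u=v_0,\dots,v_m=v$. The
induction hypothesis gives $\tau_j\subseteq\eta$ with
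$(v_{j-1},v_j,\tau_j)\in\Cert_i$. We show that $\eta$ contains a member of
$\cF^i_{u,j,v_j}$ for every $j$. For $j=0$, take $\emptyset$. If $\eta$ contains a
member of $\cF^i_{u,j-1,v_{j-1}}$, it contains a minimal one, $\sigma$, and
$|\sigma|\leq k$ by (i). Then $\sigma\cup\tau_j$ is a subset of $\eta$ of size at
most $2k$, and so it is a basic member of $\cF^i_{u,j,v_j}$. Hence $\eta$ contains a
minimal member $\tau$ of $\cF^i_{u,m,v}$. By (i) and Lemma~\ref{lem:runs},
$(u,v,\tau)\in\Cert_{i+1}$. This proves the claim.

Since $\pi(D)\in Q$, it enables a walk from $\src$ to $\snk$ of length less than
$N^c=m^h$. The loop at $\snk$ extends this walk to length exactly $m^h$. Apply the
claim with $i=h$. By (ii), the resulting binding is empty.
\end{proof}

This completes the proof of Theorem~\ref{thm:cert}.

\subsection{From Certificates to a Program}

We finally write Definition~\ref{def:cert} as one program, independent of $n$, that
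runs on $D\cup C_n$.

\paragraph{Encoding.}
The quantities $m$, $N$, $N^c$ and $|\cH|$ are bounded by a fixed power of $n+1$. So
names, nodes, colorings, step indices and counts can be coded by tuples of numbers of
fixed length. A binding of size $\ell\leq2k$ is coded by its $\ell$ names in
increasing order, followed by the $\ell$ corresponding constants of $D$. A
\emph{numeric condition} is a condition that involves only numbers. If $Q\in\mNL$,
all numeric conditions used below are decidable in space $O(\log n)$, and we define
them by piece-wise linear rules as in Section~\ref{sec:model}. If $Q\in\mNLp$, we
supply them as advice.

We give the program by rule schemes. A scheme stands for finitely many rules, one for
each choice of the sizes of its bindings and each pattern of equalities among their
names. Predicates are indexed by these sizes. A numeric condition checks that the
names follow the chosen pattern. Whenever two names are equal in the pattern, their
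constants are represented by the same variable. Consequently, \emph{a scheme applies
to exactly those tuples of bindings that are compatible}. No order or inequality on
$\dom(D)$ is used. Every variable for a constant is made to range over $\dom(D)$ by
an atom $\mathrm{Dom}(\cdot)$, and every code is made to range over the valid codes
by a numeric condition.

\paragraph{The Rules.}
The predicate $\Cert_0$ is defined by non-recursive rules. Each has a numeric
condition that describes an edge of $G_N$ and locates the names of its label in
$\tau$, and it has at most one $\bS$-atom. Let $\chi_1,\dots,\chi_{|\cH|}$ enumerate
$\cH$. For each $i<h$ we add the following schemes, where $|\tau|,|\tau'|\leq k$,
$|\sigma|,|\sigma'|\leq2k$ and $j\in[m]$:
\begin{align*}
&\to\Run_i(\chi,u,\tau;0,u,\emptyset)\\
\Run_i(\chi,u,\tau;j-1,v,\sigma),\ \Cert_i(v,w,\tau'),\ \mathrm{Color}
  &\to\Run_i(\chi,u,\tau;j,w,\sigma')\\[1ex]
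&\to\Cnt_i(u,v,\tau;0,0)\\
\Cnt_i(u,v,\tau;a-1,b)&\to\Cnt_i(u,v,\tau;a,b)\\
\Cnt_i(u,v,\tau;a-1,b),\ \Run_i(\chi_a,u,\tau;m,v,\tau)
  &\to\Cnt_i(u,v,\tau;a,b+1)\\[1ex]
\Cnt_i(u,v,\tau;|\cH|,|\cH|/2)&\to\Cert_{i+1}(u,v,\tau).
\end{align*}
Here $\mathrm{Color}$ is the numeric condition that $\chi(x)=j$ for all
$x\in(\nm(\sigma)\cup\nm(\tau'))\setminus\nm(\sigma')$. Bodies shown as empty contain
only the range conditions described above. The last rule of the program is
$\Cert_h(\src,\snk,\emptyset)\to\Goal$.

By induction on $j$, the atom $\Run_i(\chi,u,\tau;j,w,\sigma)$ is derived if and only
if there are $j$ steps that satisfy (a), (b) and (c), start from $v_0=u$ and
$\sigma_0=\emptyset$, and end with $v_j=w$ and $\sigma_j=\sigma$. By induction on
$a$, the atom $\Cnt_i(u,v,\tau;a,b)$ is derived if and only if at least $b$ of
$\chi_1,\dots,\chi_a$ have a run of level $i$ for $(u,v,\tau)$. So, level by level,
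the predicates $\Cert_i$ compute the sets of Definition~\ref{def:cert}. By
Theorem~\ref{thm:cert}, $\Goal$ is derived on $D\cup C_n$ if and only if $D\in Q$.

The program is finite because $h$ and $k$ are constants. Arrange its predicates in
groups. The first group contains $\mathrm{Dom}$ and the predicates for the numeric
conditions, and it is followed by the groups
\[
\Cert_0,\ \Run_0,\ \Cnt_0,\ \Cert_1,\ \Run_1,\ \Cnt_1,\ \dots,\ \Cert_h,\ \Goal .
\]
The rules for the first group are piece-wise linear and use no later group. Every
other rule has at most one body atom from the group of its head, and none from a
later group. Hence the program is piece-wise linear, and Theorem~\ref{thm:main} is
proved.

\section{Two Necessary Ingredients}\label{sec:justified}

Theorem~\ref{thm:main} adds counters to the core and restricts the algorithms to
monotone ones. Known lower bounds show that neither can be omitted.

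\begin{proposition}
There is a Datalog query in $\mNL$ that is not expressible in $\Core$.
\end{proposition}

\begin{proof}
Consider graphs with $a$-edges and $b$-edges, and the binary query that asks for a
walk from $x$ to $y$ with equally many edges of each kind. It is a context-free path
query, and hence a Datalog query. Afrati and Cosmadakis showed that it is not
expressible in linear Datalog~\cite{AC89}; see also~\cite{AGT03}. By
Section~\ref{sec:prelim}, its Boolean version is not in $\Core$.

Call the number of $a$-edges minus the number of $b$-edges in a prefix of a walk its
\emph{height}. In a graph over $[N]$, a shortest balanced walk from $x$ to $y$ has no
height above $N^2$. Otherwise, fix a highest point. For each height
$1,\dots,N^2+1$, take the last vertex at that height up to this point and the first
one from this point on. Two heights give the same pair of vertices. Removing the two
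segments between them gives a shorter balanced walk. Negative heights are treated
symmetrically. So a network whose nodes store the target, the current vertex and a
height of absolute value at most $N^2$ computes the query.
\end{proof}

The next proof uses the method by which Rudolph and Thomazo~\cite{RT16} turn a
monotone Boolean function into a homomorphism-closed query.

\begin{proposition}\label{prop:mono}
There is a query in $\NL$, defined by a set of TGDs and a CQ, that is not definable
in $\Core$ even with counters and advice.
\end{proposition}

\begin{proof}
Call a graph \emph{even} if each of its connected components has an even number of
vertices. This property is preserved by adding edges and is in $\NL$. For even
$\ell$, monotone circuits of fan-in two that decide it on $\ell$ vertices need depth
$\ell^{\Omega(1)}$~\cite{BGW99}; see also~\cite{CO23}.

Use unary predicates $\mathrm{First}$ and $\mathrm{Last}$, and binary predicates
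$\mathrm{Next}$ and $E$. A constant has \emph{position} $i$ if a $\mathrm{Next}$-walk
of length $i-1$ leads to it from a constant in $\mathrm{First}$. A database is
\emph{faulty} if some constant has two positions, or if two constants in
$\mathrm{Last}$ have different positions. Suppose that it is not faulty and that some
constant in $\mathrm{Last}$ has a position $\ell$. Then it \emph{encodes} the graph on
$[\ell]$ in which $i\neq j$ are adjacent if an $E$-fact joins constants with these
positions. Let $Q$ consist of the databases that are faulty or encode an even graph.

Homomorphisms preserve positions and faults. If $D$ encodes a graph, $D\to D'$, and
$D'$ is not faulty, then $D'$ encodes a supergraph on the same vertices. So $Q$ is
homomorphism-closed. Faults can be detected by reachability on pairs of constants, and
without faults all positions are at most $|\dom(D)|$. Since $\NL$ is closed under
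logspace Turing reductions, $Q\in\NL$. Every recursively enumerable
homomorphism-closed query is defined by TGDs and a CQ~\cite{RT15}, and so is $Q$.

Suppose that $Q\in\mNLp$. Fixing $\mathrm{First}$, $\mathrm{Next}$ and
$\mathrm{Last}$ to a path on $[\ell]$ gives polynomial-size networks for evenness.
Repeated squaring turns them into monotone circuits of depth $O(\log^2\ell)$, a
contradiction. The claim now follows from Theorem~\ref{thm:main}.
\end{proof}

We do not claim that the TGDs in Proposition~\ref{prop:mono} can be chosen warded.

\section{Expressive Power without Counters}\label{sec:gso}

Guarded second-order logic (GSO) extends monadic second-order logic by quantification
over sets of tuples each of which lies within a single fact. Many ontological queries
are definable in it. Examples are monadic Datalog and nested monadically defined
queries; see~\cite{BKR21}. Further examples are Boolean CQs under frontier-guarded
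TGDs, since these can be rewritten into frontier-guarded Datalog~\cite{BBC13}. For all
such queries, the core needs no extension.

\begin{theorem}\label{thm:gso}
For a homomorphism-closed query $Q$ that is definable in GSO, the following are
equivalent:
\begin{enumerate}
\item $Q\in\mNLp$.
\item $Q\in\mNL$.
\item $Q$ is expressible in $\Core$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}, (3) implies (2), which implies (1). For the rest of the
section we assume (1) and construct a linear Datalog program for $Q$.

A database has \emph{width at most $k$} if there is a sequence of sets, called
\emph{bags}, of at most $k$ constants each, such that every fact lies within a bag and
the bags containing any given constant are consecutive. This means pathwidth at most
$k-1$. The main theorem yields a separation property.

\begin{lemma}\label{lem:separate}
There is a $k$ such that, for all $A\in Q$ and $B\notin Q$, some database $E$ of width
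at most $k$ satisfies $E\to A$ and $E\not\to B$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:linear}, a linear Datalog program
defines $Q$ with counters and advice. Such a program is equivalent to the union of the
CQs obtained by unfolding it, and these have width bounded by a constant $k$ that
depends only on the program~\cite{Dal05}. Take $n\geq|\dom(A)|,|\dom(B)|$, and let $C$
be $C_n$ with its advice. Some unfolding $U$ maps to $A\cup C$. Let $E$ consist of the
$\bS$-atoms of $U$. Then $E\to A$. As $A$ and $C$ share no constant, $E$ shares no
variable with $U\setminus E$. So $E\to B$ would give $U\to B\cup C$, and hence
$B\in Q$.
\end{proof}

The database $E$ depends on $B$ and need not satisfy $Q$. For instance, a long path
separates a loop from a given acyclic graph, but it contains no cycle. We need the
following stronger statement.

\begin{lemma}\label{lem:basis}
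There is a $k^*$ such that, for every $A\in Q$, some database $E\in Q$ of width at most
$k^*$ satisfies $E\to A$.
\end{lemma}

To prove it, we close the long repetitive parts of a separating database into loops,
and show that the loops need to be nested only to a bounded depth.

\subsection{Pieces and Types}

Fix $k$ as in Lemma~\ref{lem:separate}, and at least as large as all arities. A
\emph{piece} $u=(F,\bar a,\bar b)$ is a database $F$ with two $k$-tuples of constants,
its \emph{input} and its \emph{output}. The tuples may have repeated entries and
entries outside $\dom(F)$. Homomorphisms of pieces must also preserve the two tuples.
We write $u\in Q$ for $F\in Q$. The following operations are applied to disjoint
copies, and tuples are identified entry by entry.
\begin{itemize}
\item The \emph{product} $uv$ identifies the output of $u$ with the input of $v$. It
keeps the input of $u$ and the output of $v$.
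\item The \emph{fold} $u^\circ$ identifies the input of $u$ with its output.
\item The piece $u\,\|\,v$ identifies the two inputs, and also the two outputs.
\end{itemize}

Width is defined for pieces as for databases, with the input required to lie in the
first bag and the output in the last. Concatenating the sequences of bags shows that
the width of a product is at most the larger width of its factors. Folding increases
the width by at most $k$, since we can add the input to every bag.

A \emph{letter} is a piece with at most $2k$ constants. Up to isomorphism there are
finitely many letters. Every non-empty database of width at most $k$ is the set of
facts of a product of letters. Indeed, let $\bar x_1,\dots,\bar x_L$ be $k$-tuples that
enumerate its non-empty bags, and put $\bar x_0=\bar x_1$. The $i$-th letter consists
of the facts within $\bar x_i$, with input $\bar x_{i-1}$ and output $\bar x_i$.

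Write $u\sqsubseteq v$ if $u\,\|\,z\in Q$ implies $v\,\|\,z\in Q$ for every piece $z$.
The classes of the associated equivalence relation are called \emph{types}, and they
are partially ordered by $\sqsubseteq$. Types have the following properties.
\begin{enumerate}
\item[(T1)] If $u\to v$, then $u\sqsubseteq v$, because $Q$ is homomorphism-closed.
\item[(T2)] The type of $u$ determines whether $u\in Q$. To see this, take for $z$ a
piece with no facts and $2k$ distinct entries.
\item[(T3)] Product and fold preserve $\sqsubseteq$, and so they are defined on types.
Indeed, each of $(uv)\,\|\,z$, $(vu)\,\|\,z$ and $u^\circ\,\|\,z$ has the same facts as
$u\,\|\,z'$ for a piece $z'$ that does not depend on $u$.
\item[(T4)] There are finitely many types.
\end{enumerate}
Only (T4) uses GSO. For each quantifier rank, GSO has finitely many theories of
structures with $2k$ distinguished elements. If two structures overlap exactly in their
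distinguished elements, the theory of their union is determined by their
theories~\cite{BKR21}. We may relativize the sentence for $Q$ to the constants that
occur in facts. Hence the type of $u$ is determined by the theories, at the rank of this
sentence, of the finitely many quotients of $u$ obtained by identifying entries of its
tuples.

The types thus form a finite semigroup $M$. For an idempotent $f\in M$, put
$f^\sharp=ff^\circ f$. Recall that $g\leq_{\mathcal J}f$ means that $g$ lies in the
two-sided ideal generated by $f$.

\begin{lemma}\label{lem:sharp}
For every idempotent $f\in M$, either $f^\sharp=f$ or $f^\sharp<_{\mathcal J}f$.
\end{lemma}

\begin{proof}
Put $g=f^\sharp$, so that $g\in fMf$. If $u$ has type $f$, then $uuu\to uu^\circ u$,
and so $f\sqsubseteq g$. Suppose that $g$ is $\mathcal J$-equivalent to $f$. In a finite
semigroup, such an element of $fMf$ lies in the maximal subgroup with identity
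$f$~\cite{Pin86}. So $g^p=f$ for some $p\geq1$. Multiplying $f\sqsubseteq g$ repeatedly
by $g$ gives $g\sqsubseteq g^2\sqsubseteq\dots\sqsubseteq g^p=f$. Hence $g=f$.
\end{proof}

\subsection{Folding to Bounded Depth}

Let $T\geq2$. A \emph{$T$-tree} for a non-empty word over $M$ is an ordered tree whose
nodes have values in $M$ and whose leaves spell the word. An inner node is of one of
two kinds.
\begin{itemize}
\item It has two children, and its value is the product of their values.
\item It has $p\geq3$ children, all with the same idempotent value $f$. Its value is
$f$ if $p\leq T$. If $p>T$, the node is called \emph{long}, and its value is
$f^\sharp$.
\end{itemize}
Simon's factorization forest theorem~\cite{Sim90} states that there is a number $H$,
depending only on $M$, such that every non-empty word has an $\infty$-tree of height at
most $H$. The next lemma is a variant of Colcombet's theorem on computations in
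stabilization semigroups~\cite{Col13}. We include a proof because we do not assume the
axioms of those semigroups.

\begin{lemma}\label{lem:tree}
For every $T\geq2$, every non-empty word over $M$ has a $T$-tree of height at most
$H^*=|M|(H+1)$.
\end{lemma}

\begin{proof}
We maintain an ideal $I\subseteq M$ and a factorization $w_1\cdots w_pw'$ of the word.
Each $w_i$ has a $T$-tree with root value in $I$, and $w'$ is empty or has a $T$-tree.
Initially $I=M$, the $w_i$ are the single symbols, and $w'$ is empty. In each round we
shrink $I$ and increase the largest height by at most $H+1$. After at most $|M|$ rounds
$I$ is empty, so $p=0$ and we are done.

Obtain the ideal $I'$ from $I$ by removing a $\mathcal J$-class that is maximal in $I$.
By Lemma~\ref{lem:sharp}, if $f\in I$ is idempotent and $f^\sharp\neq f$, then
$f^\sharp\in I'$. Call a word over $I$ \emph{plain} if none of its non-empty factors has
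a $T$-tree of height at most $H$ with root value in $I'$.

For a non-empty plain word, Simon's tree is already a $T$-tree. Otherwise it has a
lowest node with more than $T$ children whose value $f$ satisfies $f^\sharp\neq f$. Here
$f\in I$. Changing this value to $f^\sharp$ turns the subtree at that node into a
$T$-tree with root value in $I'$, which is impossible.

Now consider the word over $I$ formed by the root values of $w_1,\dots,w_p$. If it is
not plain, its shortest non-plain prefix has the form $xy$, where $x$ is plain and
possibly empty, and $y$ has a $T$-tree of height at most $H$ with root value in $I'$. As
$I'$ is an ideal, $xy$ has a $T$-tree of height at most $H+1$ with root value in $I'$.
Cut off this prefix, and repeat until the remainder is plain. Substitute the trees of
the $w_i$ for the leaves of the new trees. The prefixes give the new factors. The
remainder and $w'$, joined by a binary node if both are non-empty, give the new $w'$.
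\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
Put $k^*=(H^*+2)k$. Let $A\in Q$, and suppose that no database of width at most $k^*$
that maps to $A$ is in $Q$. Put $T=|\dom(A)|^k+1$.

Consider a non-empty database $E$ of width at most $k$ with a homomorphism to $A$. Write
$E$ as a product $\gamma_1\cdots\gamma_L$ of letters. The homomorphism gives tuples
$\bar a_0,\dots,\bar a_L$ over $\dom(A)$ with $\gamma_i\to(A,\bar a_{i-1},\bar a_i)$.
Take a $T$-tree of height at most $H^*$ for the word of types of these letters. For each
node $\nu$, covering the letters $\gamma_{i+1},\dots,\gamma_j$, we construct pieces
$B_\nu$ and $W_\nu$ such that:
\begin{enumerate}
\item[(i)] the type of both pieces is the value of $\nu$;
\item[(ii)] $\gamma_{i+1}\cdots\gamma_j\to B_\nu$ and $W_\nu\to(A,\bar a_i,\bar a_j)$;
\item[(iii)] $W_\nu$ has width at most $(\mathrm{height}(\nu)+2)k$;
\item[(iv)] up to homomorphic equivalence, $B_\nu$ belongs to a finite set that depends
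only on $\bS$, $k$, $T$ and $\mathrm{height}(\nu)$.
\end{enumerate}
At a leaf, both pieces are the letter. At an inner node that is not long, we take the
products of the pieces of its at most $T$ children. Properties (i)--(iv) are preserved.

Let $\nu$ be long, and let its children have value $f$ and pieces $B_1,\dots,B_p$ and
$W_1,\dots,W_p$. There are $p-1>|\dom(A)|^k$ boundaries between consecutive children. So
for some $1\leq a<b<p$, the boundaries after child $a$ and after child $b$ carry the
same tuple of $A$. Put
\[
W_\nu=W_1\cdots W_a\,(W_{a+1}\cdots W_b)^\circ\,W_{b+1}\cdots W_p,
\qquad
B_\nu=B_1\,B_2^\circ\cdots B_{p-1}^\circ\,B_p .
\]
The piece $W_\nu$ has type $ff^\circ f=f^\sharp$. It maps to $A$ as required, by the
choice of $a$ and $b$, and it satisfies (iii). The piece $B_\nu$ is a homomorphic image
of $B_1\cdots B_p$, which gives (ii). A product of folded pieces glues them all along
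one tuple. Up to homomorphic equivalence, it therefore depends neither on the order of
the factors nor on repetitions among them. This gives (iv). By (T1) it also gives
$f^\circ f^\circ=f^\circ$, so $B_\nu$ has type $f^\sharp$.

At the root $\nu$, the piece $W_\nu$ has width at most $k^*$ and maps to $A$. So
$W_\nu\notin Q$ by assumption, and $B_\nu\notin Q$ by (i) and (T2). By (ii) and (iv),
there are finitely many databases $B^1,\dots,B^q\notin Q$ such that every non-empty
database of width at most $k$ that maps to $A$ maps to one of them. Here $q\geq1$, since
a single fact of $A$ is such a database. For each $j\in[q]$, Lemma~\ref{lem:separate}
gives a database $E^j$ of width at most $k$ that maps to $A$ and not to $B^j$. The
disjoint union of the $E^j$ is non-empty, has width at most $k$, maps to $A$, and maps
to no $B^j$. This is a contradiction.
\end{proof}

\paragraph{The Rewriting.}
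The last step is the usual translation of a word automaton into linear Datalog; compare
\cite{Dal05,LS19}. Define pieces, letters and types as above, with $k^*$ in place of
$k$, and write $[\gamma]$ for the type of $\gamma$. Introduce a $k^*$-ary predicate
$P_g$ for each type $g$. For each letter $\gamma=(F,\bar x,\bar y)$, with its constants
read as variables, and each type $g$, add the rules
\[
F\to P_{[\gamma]}(\bar y)
\qquad\text{and}\qquad
P_g(\bar x),\,F\to P_{g[\gamma]}(\bar y).
\]
For each type $g$ whose pieces are in $Q$, add $P_g(\bar x)\to\Goal$. If a head variable
does not occur in the body, we add an $\bS$-atom that contains it and otherwise has fresh
variables, with one rule for each way of doing so. By (T4), this is a finite linear
program.

On a non-empty database $D$, an induction shows that $P_g(\bar b)$ is derived if and
only if, for some tuple $\bar a$, a product of letters of type $g$ maps to
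$(D,\bar a,\bar b)$, where $\bar a$ and $\bar b$ range over $\dom(D)$. On the empty
database nothing is derived. So $\Goal$ is derived if and only if the facts of some
product of letters in $Q$ map to $D$. This implies $D\in Q$ by closure under
homomorphisms, and the converse holds by Lemma~\ref{lem:basis}.
Theorem~\ref{thm:gso} follows.

\section{Future Work}\label{sec:future}

Three questions remain open.
\begin{enumerate}
\item Proposition~\ref{prop:mono} shows that monotonicity is needed for arbitrary TGDs.
Is every \emph{warded} query in $\NL$ also in $\mNL$? A positive answer would separate
$\NL$ from $\mathsf{PTime}$. Indeed, the path systems query is in monadic Datalog and not
in linear Datalog~\cite{AC89}, so by Theorem~\ref{thm:gso} it is not in $\mNL$.

\item With $n=\max\{1,|\dom(D)|\}$, every program of the core with counters defines an
isomorphism-invariant query in $\NL$. Definition~\ref{def:counters} also asks that the
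answer be the same for all larger $n$, which is a semantic condition. Is there an
effective syntax for exactly the homomorphism-closed queries in $\mNL$?

\item For a fixed schema, our construction turns networks of size $N^c$ into programs
with $O(c^2)$ levels of certificates and with large arities. It is not meant as a
practical compilation method. How small can the number of levels and the arity be made?
\end{enumerate}

\end{document}
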